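# Distributed Instrument Simulation via Coset Codes: A Counterexample, a Corrected Inner Bound and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters (Txs) and a receiver (Rx) with quantum side information (QSI) wish to simulate an instrument whose outcome depends on the sum of two local outcomes in a finite field $\mathbb F_q$. Atif and Pradhan stated a coset-code inner bound for measurements, and Bernard and Padakandla extended it to instruments with QSI. We show that both statements fail for some entangled states, already for a parity measurement on two qubits. They can understate the total rate of communication and common randomness by $\frac12\log q-O(1)$ bits per copy, and never by more than $\frac12\log q$. One additional inequality makes the bound valid for all states. We derive the corrected bound from a one-shot inner bound, which rests on a fully smooth covering lemma for two parties sharing a linear code. Finally, we prove a matching converse for a quantum Körner–Marton problem. It assumes a full-rank source, supplemented by any pure state shared by the Txs, local instruments with one Kraus operator per outcome, Txs that retain their outcomes, and an entropic symmetry condition.

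## I. Introduction

Winter's measurement compression theorem [1] determines the communication and common randomness needed to reproduce a measurement's outcomes at a distant site, together with their correlation with a reference. Wilde, Hayden, Buscemi and Hsieh [2] studied variants in which the Rx post-processes the outcome or holds QSI. Atif, Heidari and Pradhan [3] split the measured system between two Txs. In this network, Tx $i$ sends bits to the Rx at rate $R_i$ and shares randomness with the Rx at rate $C_i$.

Suppose that the Rx needs only the sum $W_1+W_2$ of the local outcomes. Körner and Marton [4] showed that classical Txs can then gain by using the same linear code. Atif and Pradhan [5, Theorem 1] brought this idea to measurement simulation. Bernard and Padakandla [6, Theorem 2] stated the corresponding region for instruments with QSI, where the post-measurement systems must also be reproduced. Their sequel [7] regards the structured-code region as the best known, and names a one-shot structured protocol as a further goal.

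We ask how far this region can be improved, and find that it is already too large.

1. **Counterexamples (Theorem 1).** For a parity measurement on an open set of two-qubit states, the region contains a point of total rate $0.46$, while every protocol needs $0.72$. When $q$ is a square, it can promise a total rate near zero where nearly $\frac12\log q$ is necessary.
2. **Correction (Theorems 2 and 3).** We prove a one-shot coset-code inner bound. Its asymptotic form is the region of [6] with the extra inequality (4) below. This shows that $\frac12\log q$ is the largest possible error. It also proves the statements of [5], [6] when the state is separable between one Tx and the other two parties.
3. **Converse (Theorem 4).** For the class described in the abstract, the corrected bound applied to blocks gives the exact region of $(R_1,R_2,C_1,C_2)$.

We make no claim about the IID-code bound of [6].

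We close with the origin of the tools. The lower bound behind Theorem 1 also follows from the non-feedback theorem without QSI in [2], by merging the Txs. What is new is the states that bring it into conflict with [5], [6]. Constraints on linear combinations of codewords are familiar from classical covering with coset codes [8], [9]. Our protocol follows the random-binning method of [10] and the use of extractors in [11]. We join the two encoders by commuting their actions, as in the operator sliding of [6]. Our covering lemma adapts the mean-zero decompositions of [12]–[14]. These have one term for each subset of parties, whereas a shared code requires one term for each subspace of $\mathbb F_q^2$.

## II. Preliminaries and Problem Statements

### A. Notations

Hilbert spaces are finite-dimensional and logarithms are binary. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $h_b$ for the binary entropy. An underline denotes a pair, as in $\underline B=B_1B_2$. The symbol $\pi$ denotes a uniform classical state. Identity maps are suppressed. The total rate is
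$$\Sigma=R_1+R_2+C_1+C_2 .$$

Let $\sigma^{WE}=\sum_w|w\rangle\langle w|\otimes\sigma_w$ be classical-quantum (cq). The smooth min-entropy $H^\epsilon_{\min}(W|E)$ is the largest $H$ for which there are a subnormalized cq state $\tilde\sigma$ and a state $\tau^E$ with
$$\|\tilde\sigma-\sigma\|_1\le\epsilon,\qquad \tilde\sigma_w\le2^{-H}\tau\quad\text{for all }w .$$
The hypothesis-testing entropy is
$$H_H^\epsilon(W|E)=\log\min\Big\{\sum_w\operatorname{Tr}T_w\sigma^E:\ 0\le T_w\le I,\ \sum_w\operatorname{Tr}T_w\sigma_w\ge1-\epsilon\Big\}.$$

### B. Instrument Simulation: Objects and Problem Statements

Tx $i$ holds the component $A_i$ of a state $\rho^{A_1A_2C}$, and the Rx holds $C$. Let $\varphi^{XA_1A_2C}$ be the canonical purification. An instrument $\mathcal J$ maps $A_1A_2$ to quantum outputs $B_1B_2$ and a classical outcome $Y$. The target state is $\mathcal T^{X\underline BCY}=\mathcal J(\varphi)$. We use the model of [6].

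**Definition 1.** A protocol of cost $(R_1,R_2,C_1,C_2)$ uses independent uniform variables $K_1,K_2$, where $K_i$ takes at most $2^{C_i}$ values. Given $K_i$, Tx $i$ applies an instrument to $A_i$. It produces $B_i$ and a message $M_i$ with at most $2^{R_i}$ values. Given $(\underline K,\underline M)$, the Rx applies an instrument that maps $C$ to $CY$. The error is $\|\widetilde{\mathcal T}-\mathcal T\|_1$, where $\widetilde{\mathcal T}$ is the resulting state of $X\underline BCY$.

A nonnegative quadruple is *achievable* if $\mathcal J^{\otimes n}$ on $\rho^{\otimes n}$ has protocols of $n$ times that cost with error tending to zero. The *rate region* is the closure of the set of achievable quadruples.

**Definition 2.** A *test channel* over $\mathcal W=\mathbb F_q^m$ consists of instruments $\mathcal I^{(i)}:A_i\to B_iW_i$ with outcomes in $\mathcal W$, and a stochastic matrix $p_{Y|W_\oplus}$, where $W_\oplus=W_1+W_2$. Applying all three to $\varphi$ gives a state $\sigma$, whose marginal on $X\underline BCY$ must equal $\mathcal T$. Put
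$$E=X\underline BCY,\qquad E_i=XA_{3-i}C,\qquad h=H(W_\oplus|C).$$
Entropies conditioned on $E_i$ refer to $\sigma_i=\mathcal I^{(i)}(\varphi)$. All others refer to $\sigma$.

In [5], [6] one has $m=1$, and the test channel must reproduce $\mathcal J$ on every input. Our counterexamples meet these stronger requirements.

**Definition 3.** For a test channel, $\mathscr P$ is the set of nonnegative quadruples satisfying, for $i\in[2]$,
$$R_i>h-H(W_i|E_i),\tag{1}$$
$$R_i+C_i>h-H(W_i|E),\tag{2}$$
$$\Sigma>2h-H(W_1W_2|E).\tag{3}$$
The set $\mathscr P^*$ consists of the points of $\mathscr P$ that also satisfy
$$\Sigma>h-H(W_\oplus|E)=I(W_\oplus:X\underline BY|C).\tag{4}$$

Theorem 2 of [6] asserts that $\mathscr P$ is achievable. Indeed, its quantities $\Delta_i$ and $\Gamma_\oplus$ equal $\log q-H(W_i)$ and $\log q-h$.

Theorem 1 of [5] asserts the same for prime $q$ and trivial $\underline B$ and $C$. Its inequalities become the non-strict forms of (1)–(3) through the identities
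$$I(W_\oplus:W_{3-i})-I(W_1:W_2)=H(W_\oplus)-H(W_i),$$
$$I(W_\oplus:W_1)+I(W_\oplus:W_2)-I(W_1:W_2)=2H(W_\oplus)-H(W_1W_2).$$
The encoders in [5] may be sub-POVMs, with the missing probability counted as error. Completing each by one outcome gives a protocol as in Definition 1 with no larger error.

## III. The Limits of Instrument Simulation via Coset Codes

In converse proofs, $n$ is the blocklength and $\eta$ is the error. The term $o(1)$ vanishes as $n\to\infty$ and $\eta\to0$. Standard facts are collected in Appendix A.

### A. A Lower Bound and Counterexamples

**Proposition 1.** Let $C$ be trivial, let $\rho^{A_1A_2}$ have full rank, and let $\mathcal J$ be a projective measurement $\{\Lambda_y\}$. Every achievable quadruple satisfies $\Sigma\ge H(Y)$.

*Proof.* The record $F=(\underline K,\underline M)$ is the outcome of a POVM on $\underline A^n$, and the Rx generates $Y^n$ from $F$. Fix a position $t$. Inserting $\rho$ in all other positions gives a POVM $\{\mu_f\}$ on $\underline A_t$. Let $p(y|f)=\Pr(Y_t=y|F=f)$ and $\tilde\Lambda_y=\sum_fp(y|f)\mu_f$.

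The error criterion, restricted to $X_tY_t$, gives $\sum_y\|\sqrt\rho(\tilde\Lambda_y-\Lambda_y)\sqrt\rho\|_1\le\eta$. Hence $\sum_y\|\tilde\Lambda_y-\Lambda_y\|_1\le\eta/\lambda$, where $\lambda>0$ is the least eigenvalue of $\rho$.

Since $\rho\le I=\sum_y\Lambda_y$, the best guess of $Y_t$ from $F$ fails with probability
$$
\begin{aligned}
\sum_f\operatorname{Tr}(\rho\mu_f)\min_y\big(1-p(y|f)\big)
&\le\sum_{f,y}\operatorname{Tr}(\Lambda_y\mu_f)\big(1-p(y|f)\big)\\
&=\sum_y\operatorname{Tr}\Lambda_y(\Lambda_y-\tilde\Lambda_y)\le\eta/\lambda .
\end{aligned}
$$
The equality uses $\Lambda_y^2=\Lambda_y$. Fano's inequality at each position gives $H(Y^n|F)\le n\,o(1)$. By continuity of entropy,
$$n\Sigma\ge H(F)\ge H(Y^n)-H(Y^n|F)\ge n\big(H(Y)-o(1)\big).\qquad\blacksquare$$

In the next theorem, $\underline B$ and $C$ are trivial. The test channel consists of two local projective measurements, and $\mathcal J$ is the projective measurement of $Y=W_1+W_2$.

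**Theorem 1.**

(a) Let $q=2$, and let each Tx measure a qubit in the computational basis. For every full-rank state sufficiently close to
$$|\psi\rangle=\big(2|00\rangle+|01\rangle+|10\rangle+2|11\rangle\big)/\sqrt{10},$$
we have $(0.23,0.23,0,0)\in\mathscr P$, but every achievable quadruple has $\Sigma\ge0.72$.

(b) Let $q$ be a prime power and $\gamma>0$. Put $\kappa=0$ if $q$ is a square and $\kappa=1$ otherwise. There are a full-rank state and local projective measurements with outcomes in $\mathbb F_q$ such that $(\kappa+\gamma,\kappa+\gamma,0,0)\in\mathscr P$, but every achievable quadruple has
$$\Sigma\ge\tfrac12\log q-\kappa-\gamma .$$

*Proof.* The canonical purification is continuous in $\rho$. Hence so are $H(Y)$ and the right sides of (1)–(3). We may therefore evaluate them at a pure state, where $X$ can be omitted, and apply Proposition 1 to nearby full-rank states.

(a) Here $\Pr(Y=1)=0.2$, and each $W_i$ is uniform and independent of $Y$. Thus $h=h_b(0.2)=0.7219\ldots$ and $H(W_i|E)=H(W_1W_2|E)=1$.

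Each qubit has spectrum $(0.9,0.1)$, and it is pure given the outcome on the other qubit. Hence $H(W_i|E_i)=1-h_b(0.1)=0.5310\ldots$. The right sides of (1), (2) and (3) are below $0.191$, $0$ and $0.444$ respectively, which proves (a).

(b) Choose $\mathcal S\subseteq\mathbb F_q$ with
$$2^{-\kappa}\sqrt q\le|\mathcal S|\le\sqrt q,\qquad|\mathcal S+\mathcal S|\le2^\kappa|\mathcal S| .$$
If $q$ is a square, take an additive subgroup of size $\sqrt q$. If $q=p^{2a+1}$ with $p$ prime, identify the additive group with $\mathbb F_p^a\times\mathbb F_p\times\mathbb F_p^a$ and take $\mathbb F_p^a\times\{0,\dots,\lfloor\sqrt p\rfloor-1\}\times\{0\}$.

Let
$$|\psi\rangle=\frac1{|\mathcal S|\sqrt q}\sum_{z_1,z_2\in\mathcal S}\ \sum_{\theta\in\mathbb F_q}|z_1,\theta\rangle^{A_1}|z_2,-\theta\rangle^{A_2}.$$
Each Tx measures the sum of its two labels. The outcomes are distributed as $W_1=Z_1+\Theta$ and $W_2=Z_2-\Theta$, where $Z_1,Z_2,\Theta$ are independent and uniform on $\mathcal S,\mathcal S,\mathbb F_q$. Hence $Y=Z_1+Z_2$, and
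$$\log|\mathcal S|\le h\le\log|\mathcal S|+\kappa,\qquad H(W_i|E)=H(W_1W_2|E)=\log q .$$

Once $A_i$ is measured and discarded, $A_{3-i}$ consists of a fixed pure state and a classical copy of $\pm\Theta$. Thus $H(W_i|E_i)=\log|\mathcal S|$. The right sides of (1), (2) and (3) are at most $\kappa$, $0$ and $2\kappa$, while $H(Y)\ge\frac12\log q-\kappa$. $\blacksquare$

**Remark 1.** A count explains where (4) comes from. The code of Tx $i$ in [6] is a union of $2^{n(R_i+C_i)}$ cosets of a subspace of size $2^{n\beta}$. To decode the sum, the Txs must use the same subspace, with $\beta\approx\log q-h$. There are $2^{n(\Sigma+2\beta)}$ pairs of codewords, but their sums take at most $2^{n(\Sigma+\beta)}$ values. Covering $W_\oplus$ with uniformly drawn words calls for rate $\log q-H(W_\oplus|E)$, which gives (4). Our proofs do not use this remark.

### B. A Corrected Inner Bound: One-Shot Regime

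**Definition 4.** For $\epsilon\in(0,\frac12]$, put
$$\mathsf H=H_H^\epsilon(W_\oplus|C)+\log\frac q\epsilon,\qquad\mathsf B(\cdot|\cdot)=H_{\min}^\epsilon(\cdot|\cdot)-2\log\frac1\epsilon .$$

Each entropy in the following theorem is smoothed separately.

**Theorem 2.** Fix a test channel over $\mathbb F_q^m$. Let $R_1,R_2,C_1,C_2$ be nonnegative integer multiples of $\log q$ such that, for $i\in[2]$ and all nonzero $a\in\mathbb F_q$,
$$R_i\ge\mathsf H-\mathsf B(W_i|E_i),\tag{5}$$
$$R_i+C_i\ge\mathsf H-\mathsf B(W_i|E),\tag{6}$$
$$\Sigma\ge2\mathsf H-\mathsf B(W_1W_2|E),\tag{7}$$
$$\Sigma\ge\mathsf H-\mathsf B(W_1+aW_2|E).\tag{8}$$
Then there is a protocol of this cost with error at most $12(\sqrt\epsilon+q\epsilon)$.

*Proof.* Write $R_i=r_i\log q$ and $C_i=c_i\log q$.

*The code:* Let $G$ be a uniformly random invertible $m\times m$ matrix over $\mathbb F_q$, and set
$$\ell=\min\Big\{m,\ \Big\lceil\frac{H_H^\epsilon(W_\oplus|C)+\log(1/\epsilon)}{\log q}\Big\rceil\Big\}.$$
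Since $H_H^\epsilon\ge\log(1-\epsilon)$, we have $0\le\ell\log q\le\mathsf H$. The *syndrome* of $w$ is $(Gw)_{[\ell]}$.

Choose $L_i\subseteq J_i\subseteq[\ell]$ with
$$|J_i|=(\ell-r_i)^+,\qquad|L_i|=(\ell-r_i-c_i)^+ .$$
Use initial segments of $[\ell]$ for Tx 1 and final segments for Tx 2. If $L_1\cap L_2\ne\emptyset$, then
$$|L_1\cap L_2|\log q=\ell\log q-\Sigma.\tag{9}$$

*The encoder instruments:* Let $U_i=(GW_i)_{J_i}$ and $\gamma_i=\|\sigma_i^{U_iE_i}-\pi^{U_i}\otimes\sigma_i^{E_i}\|_1$. Lemma 1 in Appendix B supplies an instrument $\mathcal I^{(i),u}$ for each $u\in\mathbb F_q^{J_i}$.

Fix an offset $d_i\in\mathbb F_q^{L_i}$, and let $K_i$ be uniform on $\mathbb F_q^{J_i\setminus L_i}$. Tx $i$ applies $\mathcal I^{(i),u}$ with $u=(d_i,K_i)$. On outcome $w_i$, it sends $M_i=(Gw_i)_{[\ell]\setminus J_i}$. This respects the stated cost.

*The decoder:* The Rx forms $S_i=(d_i,K_i,M_i)\in\mathbb F_q^\ell$ and $s=S_1+S_2$. Let $\{T_w\}$ attain $H_H^\epsilon(W_\oplus|C)$, and let $\bar T_s$ be the sum of $T_w$ over all $w$ with syndrome $s$. For these $w$, put
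$$\Gamma_w=\bar T_s^{-1/2}T_w\bar T_s^{-1/2}.$$
Add the remainder to one of these operators to obtain a POVM. The Rx measures $C$ with Kraus operators $\sqrt{\Gamma_w}$ and draws $Y$ from $p_{Y|W_\oplus}(\cdot|w)$. Call the resulting state $\widetilde{\mathcal T}_{\underline d}$.

*Analysis:* Let $D_i$ be the $L_i$-part of $S_i$. We compare three states on $\underline DE$.

- In $\mathcal T_1$, the Txs apply the ideal instruments $\mathcal I^{(i)}$, and $S_i$ is the syndrome of $W_i$. The system $C$ is untouched, and $Y$ is drawn using the true $W_\oplus$.
- In $\mathcal T_2$, the Txs act as in $\mathcal T_1$, but the Rx runs the decoder.
- In $\mathcal T_3$, the actual protocol is run with independent uniform offsets.

The average of $\|\widetilde{\mathcal T}_{\underline d}-\mathcal T\|_1$ over the offsets equals
$$\|\mathcal T_3-\pi^{\underline D}\otimes\mathcal T\|_1\le\|\mathcal T_1-\pi^{\underline D}\otimes\mathcal T\|_1+\|\mathcal T_2-\mathcal T_1\|_1+\|\mathcal T_3-\mathcal T_2\|_1.\tag{10}$$

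*(i) Covering.* We have $\mathcal T_1=\sigma^{\underline DE}$ and $\mathcal T=\sigma^E$. Inequalities (6), (7) and (8), together with (9), give the three hypotheses of Lemma 2 in Appendix C. The first term of (10) therefore has expectation at most $9q\epsilon$.

*(ii) Packing.* Write $\sigma^{W_\oplus C}=\sum_w|w\rangle\langle w|\otimes\sigma_w^C$ and $P_e=\sum_w\operatorname{Tr}(I-\Gamma_w)\sigma_w^C$. If $\ell=m$, then $\Gamma_w=I$ and $P_e=0$.

Suppose $\ell<m$. Distinct words share a syndrome with probability at most $q^{-\ell}$. The Hayashi–Nagaoka inequality gives
$$\mathbb EP_e\le2\epsilon+4q^{-\ell}\sum_w\operatorname{Tr}T_w\sigma^C\le6\epsilon .$$
Incorrect decoder outcomes contribute at most $P_e$ to the second term of (10). Correct outcomes contribute at most $2\sqrt{P_e}$, by the gentle operator lemma for each $(w_1,w_2)$ and concavity. The second term thus has expectation at most $6\epsilon+2\sqrt{6\epsilon}$.

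*(iii) Replacing the encoders.* Let $\mathcal N_i,\widetilde{\mathcal N}_i:A_i\to B_iS_i$ be the channels applied by Tx $i$ in $\mathcal T_2$ and $\mathcal T_3$. Lemma 1 gives $\|(\mathcal N_i-\widetilde{\mathcal N}_i)(\varphi)\|_1\le2\sqrt{\gamma_i}$. Moreover,
$$\mathcal N_1\otimes\mathcal N_2-\widetilde{\mathcal N}_1\otimes\widetilde{\mathcal N}_2=(\mathcal N_1-\widetilde{\mathcal N}_1)\otimes\mathcal N_2+\widetilde{\mathcal N}_1\otimes(\mathcal N_2-\widetilde{\mathcal N}_2).$$
By contractivity, the third term of (10) is at most $2\sqrt{\gamma_1}+2\sqrt{\gamma_2}$.

If $J_i=\emptyset$, then $\gamma_i=0$. Otherwise (5) gives $|J_i|\log q\le\mathsf B(W_i|E_i)$, and the one-party case of Lemma 2 gives $\mathbb E\gamma_i\le3\epsilon$.

Altogether, the expectation of (10) is at most
$$9q\epsilon+6\epsilon+2\sqrt{6\epsilon}+4\sqrt{3\epsilon}\le12(\sqrt\epsilon+q\epsilon).$$
Some fixed $G$ and $\underline d$ therefore meet this bound. $\blacksquare$

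### C. A Corrected Inner Bound: Asymptotic Regime

**Theorem 3.** For every state and every test channel over $\mathcal W$, the following hold.

(a) Every point of $\mathscr P^*$ is achievable.

(b) Every point of $\mathscr P$ becomes achievable when $\frac12\log|\mathcal W|$ is added to $C_1$.

(c) If $\rho$ is separable across $A_1:A_2C$ or across $A_2:A_1C$, then $\mathscr P=\mathscr P^*$.

*Proof.* (a) Let $a\notin\{0,1\}$. The pair $(W_1+aW_2,W_\oplus)$ determines $(W_1,W_2)$, and $E$ contains $C$. Hence
$$H(W_1W_2|E)\le H(W_1+aW_2|E)+h .$$
So (3) implies $\Sigma>h-H(W_1+aW_2|E)$. For $a=1$, this inequality is (4).

Apply Theorem 2 to $n$ copies of the test channel, rounding the costs down to multiples of $\log q$. For each fixed $\epsilon$, asymptotic equipartition gives (5)–(8) for all large $n$. Since $\epsilon$ is arbitrary, the error can be made to vanish.

(b) Let $g=h-H(W_\oplus|E)$ be the right side of (4). At any point of $\mathscr P$ we have $g-\Sigma\le h$. Inequality (3) also gives
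$$g-\Sigma<H(W_1|W_\oplus E)-h\le\log|\mathcal W|-h.\tag{11}$$
Adding the two bounds yields $g-\Sigma<\frac12\log|\mathcal W|$. Now use (a).

(c) By symmetry, suppose that $\rho$ is a mixture of product states across $A_1:A_2C$. A measurement on $X$ produces the label $\Theta$ of this mixture. Given $\Theta$, the outcome $W_1$ is independent of $W_2C$. Thus
$$H(W_1|W_\oplus E)\le H(W_1|\Theta)=H(W_1|W_2C\Theta)\le H(W_1|W_2C)\le h .$$
The first inequality in (11) now gives $g<\Sigma$. $\blacksquare$

**Remark 2.** By Theorem 1(b), the quantity $\frac12\log|\mathcal W|$ cannot be reduced when $\mathcal W=\mathbb F_q$ and $q$ is a square. For other $q$, it cannot be reduced by more than three bits.

For the states of Theorem 1(a), the set $\mathscr P^*$ contains $(R,R,0,0)$ whenever $2R>H(Y)$. Their optimal total rate is therefore exactly $H(Y)$.

### D. A Matching Converse

We now give the Txs an entangled resource and determine how much it saves.

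**Definition 5.** A *sum problem* has the state $\rho^{A_1A_2C}\otimes\psi^{Q_1Q_2}$, where $\rho$ has full rank and $\psi$ is pure. Tx $i$ holds $A_iQ_i$. Put $e=H(Q_1)_\psi$.

The target instrument discards $Q_1Q_2$. It applies to each $A_i$ an instrument with outcome $Z_i\in\mathbb F_q$ and one Kraus operator $A_i\to B_i$ per outcome. Tx $i$ outputs $B_iZ_i$, and the Rx outputs $Y=Z_1+Z_2$.

Let $\sigma_1,\sigma_2,\sigma_{12}$ be the states obtained from the purification $\varphi$ of $\rho$ by applying the first, the second, or both local instruments. Quantities involving $Z_i$ and $A_{3-i}$ refer to $\sigma_i$. The problem is *symmetric* if
$$H(Z_1|A_2C)=H(Z_2|A_1C)=H(Y|C).\tag{12}$$

**Theorem 4.** In any sum problem, every achievable quadruple satisfies, for $\{i,j\}=\{1,2\}$,
$$R_i\ge I(Z_i:X|A_jC),\tag{13}$$
$$R_i+C_i\ge H(Z_i|A_jC)-e,\tag{14}$$
$$\Sigma\ge H(Z_i|A_jC)+H(Z_j|Z_iC)-e,\tag{15}$$
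$$\Sigma\ge H(Y|C).\tag{16}$$
If the problem is symmetric and $h=H(Y|C)$, then the rate region is the set of nonnegative quadruples satisfying
$$R_i\ge I(Z_i:X|A_{3-i}C),\qquad R_i+C_i\ge h-e,\qquad\Sigma\ge\max\{2h-e,\ h\}.\tag{17}$$

*Proof.* Fix a protocol. We may measure its outputs $Z_i^n$, since this does not increase the error. Put $F_i=(K_i,M_i)$, $V_i=(Z_i^n,F_i)$ and $V_{12}=V_1V_2$.

For $\alpha\in\{1,2,12\}$, let $\omega_\alpha$ be the state after only the Txs named in $\alpha$ have acted. The untouched parts of the source are
$$P_1=A_2C,\qquad P_2=A_1C,\qquad P_{12}=C .$$

*(i) Single-letter marginals.* The marginal of $\omega_\alpha$ on the $t$-th copy of $XB_\alpha Z_\alpha P_\alpha$ is $\mathcal N_t(\varphi)$ for some channel $\mathcal N_t:A_\alpha\to B_\alpha Z_\alpha$. The remaining operations do not change the marginal on $XB_\alpha Z_\alpha$. That marginal is therefore within $\eta$ of the corresponding marginal of $\sigma_\alpha$.

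The linear map $\mathcal N\mapsto\mathcal N(\varphi^{XA_\alpha})$ is injective. Indeed, pairing $X$ with suitable operators leaves $\operatorname{Tr}_{P_\alpha}(\sqrt\rho\,O\sqrt\rho)$ on $A_\alpha$, for arbitrary $O$. As $\rho$ has full rank, these are all the operators on $A_\alpha$. In finite dimensions, injectivity gives
$$\|\mathcal N_t(\varphi)-\sigma_\alpha\|_1\le c\eta,\tag{18}$$
where $c$ does not depend on $n$, $t$ or the protocol.

*(ii) Correlation with the untouched systems.* Let $Q=Q_{3-\alpha}^n$ for $\alpha\in\{1,2\}$, and let $Q$ be trivial for $\alpha=12$. Suppressing $\alpha$, we have
$$
\begin{aligned}
H(P^nQ|V)&\ge H(P^n|QV)\ge-H(P^n|X^nB^nV)\\
&\ge-\sum_tH(P_t|X_tB_tZ_t)\ge n\big(H(P|Z)_\sigma-o(1)\big).
\end{aligned}
$$
The first step holds because $V$ is classical. The second is weak monotonicity for each value of $V$. The third is strong subadditivity. The last uses (18) and the fact that $\sigma_\alpha$ is pure given $Z_\alpha$.

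The marginal on $P^nQ$ has not changed. Hence
$$I(V_i:P_i^nQ_j^n)_{\omega_i}\le n\big(I(Z_i:A_jC)+e+o(1)\big),\tag{19}$$
$$I(V_1V_2:C^n)_{\omega_{12}}\le n\big(I(Z_1Z_2:C)+o(1)\big).\tag{20}$$

*(iii) Decodability.* The Rx guesses $Z_1^n+Z_2^n$ from $F_1F_2C^n$ with error probability at most $\eta$. Also, $V_j$ is obtained from $A_j^nQ_j^n$ by a channel. Data processing and Fano's inequality give
$$H(Z_i^n|F_iP_i^nQ_j^n)_{\omega_i}\le H(Z_i^n|F_iV_jC^n)_{\omega_{12}}\le n\,o(1).\tag{21}$$

*(iv) The four bounds.* Take $i=1$; the other case is identical. In $\omega_1$, the system $K_1Q_2^n$ is independent of $X^nP_1^n$. Using (21) and then (18),
$$
\begin{aligned}
nR_1&\ge I(M_1:X^n|K_1Q_2^nP_1^n)=I(F_1Q_2^n:X^n|P_1^n)\\
&\ge I(Z_1^n:X^n|P_1^n)-n\,o(1)\\
&\ge nH(X|P_1)-\sum_tH(X_t|Z_{1,t}P_{1,t})-n\,o(1)\\
&\ge n\big(I(Z_1:X|A_2C)-o(1)\big).
\end{aligned}
$$
This proves (13).

Next, (21) and (19) give
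$$
\begin{aligned}
n(R_1+C_1)&\ge H(F_1|P_1^nQ_2^n)\ge H(V_1|P_1^nQ_2^n)-n\,o(1)\\
&\ge H(V_1)-n\big(I(Z_1:A_2C)+e+o(1)\big).
\end{aligned}\tag{22}
$$
Since $H(V_1)\ge H(Z_1^n)\ge n(H(Z_1)-o(1))$, we obtain (14).

In $\omega_{12}$, subadditivity and (18) give $I(V_1:C^n)\ge n(I(Z_1:C)-o(1))$. Together with (21) and (20), this yields
$$
\begin{aligned}
n(R_2+C_2)&\ge H(F_2|V_1C^n)\ge H(V_2|V_1C^n)-n\,o(1)\\
&=H(V_2|V_1)-I(V_1V_2:C^n)+I(V_1:C^n)-n\,o(1)\\
&\ge H(V_2|V_1)-n\big(I(Z_2:C|Z_1)+o(1)\big).
\end{aligned}
$$
Add (22) and use $H(V_1V_2)\ge n(H(Z_1Z_2)-o(1))$. This proves (15).

Finally, in $\omega_{12}$,
$$n\Sigma\ge I(\underline Z^n:\underline F|C^n)=I(\underline Z^n:\underline FC^n)-I(\underline Z^n:C^n).$$
By data processing through the decoder and continuity, the first term is at least $n(I(\underline Z:YC)-o(1))$. The second is bounded by (20). Thus $\Sigma\ge I(\underline Z:Y|C)=H(Y|C)$, which is (16).

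Under (12), data processing gives $H(Z_j|Z_iC)\ge H(Z_j|A_iC)=h$. Hence (13)–(16) imply (17).

*(v) Achievability.* Take a block of $m$ copies and put $e'=\min\{e,\log q\}$. The Txs measure $Q_1^m$ and $Q_2^m$ in the Schmidt bases. They obtain the same IID string, of entropy $me$. Classical randomness extraction gives a function $\Theta\in\mathbb F_q^m$ of this string with $H(\Theta)/m\to e'$.

Define a test channel in which the Txs also apply their local instruments and set
$$W_1=Z_1^m+\Theta,\qquad W_2=Z_2^m-\Theta,\qquad Y^m=W_\oplus .$$
It reproduces the target state, and $H(W_\oplus|C^m)=mh$.

The system $E_i$ contains a classical copy of the IID string in $Q_j^m$. The system $E$ contains $\underline Z^m$ and is independent of $\Theta$. Therefore
$$H(W_i|E_i)=mH(Z_i|XA_jC),\qquad H(W_i|E)=H(W_1W_2|E)=H(\Theta),\qquad H(W_\oplus|E)=0 .$$

By (12), $h-H(Z_i|XA_jC)=I(Z_i:X|A_jC)$. Apply Theorem 3(a) and let $m\to\infty$. Copies left over after division into blocks are handled by sending their outcomes, at vanishing rate. This gives (17) with $e'$ in place of $e$. The two regions coincide because $h\le\log q$. $\blacksquare$

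**Remark 3.** Two natural families satisfy (12).

The first consists of full-rank product states $\rho^{A_1}\otimes\rho^{A_2}$ with uniform outcomes and trivial $C$. All three entropies in (12) then equal $\log q$.

The second consists of full-rank Bell-diagonal sources with QSI,
$$\sum_{a,b}p(a,b)\,\Phi_{ab}\otimes\rho_{ab}^C,\qquad|\Phi_{ab}\rangle=q^{-1/2}\sum_z\chi(bz)|z,a-z\rangle,$$
measured in the computational basis. Here $\chi$ is a nontrivial additive character of $\mathbb F_q$. After $A_i$ is measured, $A_j$ is a classical copy of $Z_j$, which is uniform and independent of $YC$. This gives (12). The doubly symmetric binary source of [4] is a special case.

The new inequality is needed even in the first family. If $A_1$ and $A_2$ are one-dimensional, the optimal total rate is $\max\{2\log q-e,\log q\}$. Each ebit saves one bit until the bound (16) is reached, and further entanglement saves nothing.

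## Appendix A: Useful Results

We use strong subadditivity, data processing, and the inequalities of Fano and Fannes, all as in [18]. We also use the following facts.

1. **Hayashi–Nagaoka inequality [15].** If $0\le S\le I$ and $T\ge0$, then
$$I-(S+T)^{-1/2}S(S+T)^{-1/2}\le2(I-S)+4T.$$
2. **Asymptotic equipartition [16], [17].** For tensor powers of a cq state and fixed $\epsilon\in(0,1)$,
$$\liminf_n\tfrac1nH_{\min}^\epsilon(W^n|E^n)\ge H(W|E)\ge\limsup_n\tfrac1nH_H^\epsilon(W^n|E^n).$$
3. **Gentle operator lemma [18].** For a state $\rho$ and $0\le\Gamma\le I$,
$$\|\rho-\sqrt\Gamma\rho\sqrt\Gamma\|_1\le2\sqrt{1-\operatorname{Tr}\Gamma\rho}.$$
4. **Fidelity [18].** Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For states, $2(1-F)\le\|\rho-\sigma\|_1\le2\sqrt{1-F^2}$. By Uhlmann's theorem, $F$ is the largest overlap of two given purifications under an isometry from the smaller purifying space to the larger.
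5. **Weak monotonicity [18].** Every tripartite state satisfies $H(P|Q)+H(P|R)\ge0$.

## Appendix B: Conditioning an Instrument for Theorem 2

If a function of the outcome is nearly uniform and independent of the reference, its value can be chosen before the instrument is applied. This is a standard consequence of Uhlmann's theorem.

**Lemma 1.** Let $\varphi^{RA}$ be pure, and let $\mathcal I:A\to BW$ be an instrument. Let $\sigma^{URBW}$ be its output with a function $U=u(W)\in\mathcal U$ appended. Put $\gamma=\|\sigma^{UR}-\pi^U\otimes\sigma^R\|_1$. There are instruments $\mathcal I^u:A\to BW$ such that
$$\Big\|\frac1{|\mathcal U|}\sum_u|u\rangle\langle u|\otimes\mathcal I^u(\varphi)-\sigma^{URBW}\Big\|_1\le2\sqrt\gamma .$$

*Proof.* Write $\mathcal I_w(\cdot)=\operatorname{Tr}_{B'}N_w(\cdot)N_w^\dagger$, with $\dim B'\ge\dim A$. The vector
$$|\theta_u\rangle=\sum_{w:\,u(w)=u}N_w|\varphi\rangle|w\rangle^W|w\rangle^{W'}$$
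purifies the block $\sigma_u^R$ of $\sigma^{UR}$. Uhlmann's theorem gives an isometry $O_u:A\to BB'WW'$ with $\langle\theta_u|O_u|\varphi\rangle=F(\sigma_u^R,\sigma^R)$. Let $\mathcal I^u$ apply $O_u$, discard $B'W'$ and measure $W$.

The unit vectors $\sum_u|u\rangle|\theta_u\rangle$ and $|\mathcal U|^{-1/2}\sum_u|u\rangle O_u|\varphi\rangle$ have overlap
$$F(\sigma^{UR},\pi^U\otimes\sigma^R)\ge1-\gamma/2 .$$
Their projectors are therefore within $2\sqrt\gamma$ in trace norm. Discard $B'W'$ and measure $UW$ in both. $\blacksquare$

## Appendix C: A Covering Lemma for a Shared Linear Code

We state the lemma in terms of syndromes. It says that confining $W_1$ and $W_2$ to random cosets of two overlapping linear codes hardly changes the state of $E$.

**Lemma 2.** Let $\sigma^{W_1W_2E}$ be cq with $W_i\in\mathcal W=\mathbb F_q^m$, and let $L_1,L_2\subseteq[m]$. Assume:

- $|L_i|\log q\le\mathsf B(W_i|E)$, if $L_i\neq\emptyset$;
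- $(|L_1|+|L_2|)\log q\le\mathsf B(W_1W_2|E)$, if both sets are nonempty;
- $|L_1\cap L_2|\log q\le\mathsf B(W_1+aW_2|E)$ for all $a\ne0$, if $L_1\cap L_2\ne\emptyset$.

Let $G$ be a uniformly random invertible matrix and $D_i=(GW_i)_{L_i}$. Then
$$\mathbb E_G\|\sigma^{\underline DE}-\pi^{\underline D}\otimes\sigma^E\|_1\le9q\epsilon .$$
If $L_2=\emptyset$, the bound improves to $3\epsilon$.

*Proof.* Identify a cq operator with a function $\phi:\mathcal W^2\to\mathcal L(\mathcal H_E)$, so that $\|\phi\|_1=\sum_w\|\phi(w)\|_1$. For a nontrivial additive character $\chi$, put
$$\hat\phi(\xi)=\sum_w\chi(\xi_1\cdot w_1+\xi_2\cdot w_2)\,\phi(w).$$

*Decomposition into orbits:* Invertible matrices act on frequencies by $G^{\mathsf T}\xi=(G^{\mathsf T}\xi_1,G^{\mathsf T}\xi_2)$. The orbits are:

- the singleton $\{0\}$;
- the $q+1$ sets $\Omega_\lambda=\{(a\zeta,b\zeta):\zeta\ne0\}$, where $\lambda=(a,b)$ is $(0,1)$ or has $a=1$;
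- if $m\ge2$, the set $\Omega_*$ of linearly independent pairs.

Let $\Pi_0,\Pi_\lambda,\Pi_*$ retain the Fourier coefficients in these sets. The map $\Pi_0$ averages over $\mathcal W^2$. The map $\mathsf A_\lambda=\Pi_0+\Pi_\lambda$ averages over the fibres of $w\mapsto aw_1+bw_2$. Both contract $\|\cdot\|_1$. Since $\Pi_*=\mathrm{id}-\sum_\lambda\mathsf A_\lambda+q\Pi_0$, we obtain
$$\|\Pi_\lambda\phi\|_1\le2\|\phi\|_1,\qquad\|\Pi_*\phi\|_1\le(2q+2)\|\phi\|_1.\tag{23}$$

Let $(\mathsf G\phi)(\underline d)$ be the sum of $\phi(w)$ over all $w$ with $(Gw_i)_{L_i}=d_i$ for both $i$. The map $\mathsf G$ also contracts $\|\cdot\|_1$, and
$$\sigma^{\underline DE}-\pi^{\underline D}\otimes\sigma^E=\sum_\lambda\mathsf G\Pi_\lambda\sigma+\mathsf G\Pi_*\sigma.\tag{24}$$

Let $\Xi$ be the set of pairs $t=(t_1,t_2)$ with $t_i$ supported in $L_i$. The Fourier coefficient of $\mathsf G\phi$ at $t\in\Xi$ is $\hat\phi(G^{\mathsf T}t)$. Hence an orbit that misses $\Xi$ contributes zero to (24).

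*A second-moment bound:* For a state $\tau$ and an operator $N$ supported on its support, put $\|N\|_\tau=\|\tau^{-1/4}N\tau^{-1/4}\|_2$. Hölder's inequality gives $\|N\|_1\le\|N\|_\tau$. If all values of $\phi$ are so supported, Cauchy–Schwarz and Parseval give
$$\|\mathsf G\phi\|_1^2\le|\Xi|\sum_{\underline d}\|(\mathsf G\phi)(\underline d)\|_\tau^2=\sum_{t\in\Xi}\|\hat\phi(G^{\mathsf T}t)\|_\tau^2 .$$
For each $t$, the frequency $G^{\mathsf T}t$ is uniform on the orbit of $t$. Let $\Omega$ be an orbit with projection $\Pi$. A second use of Parseval gives
$$\mathbb E\|\mathsf G\Pi\phi\|_1^2\le\frac{|\Xi\cap\Omega|}{|\Omega|}\,q^{2m}\sum_w\|\phi(w)\|_\tau^2.\tag{25}$$

If $\tilde\sigma$ and $\tau$ attain a smooth min-entropy $H$, then
$$\sum_v\|\tilde\sigma_v\|_\tau^2=\sum_v\operatorname{Tr}\big(\tilde\sigma_v\tau^{-1/2}\tilde\sigma_v\tau^{-1/2}\big)\le2^{-H}.\tag{26}$$
We choose a different pair $(\tilde\sigma,\tau)$ for each term of (24).

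*The terms $\Omega_\lambda$:* We have $|\Xi\cap\Omega_\lambda|=q^f-1$. Here $f=|L_1|$ for $\lambda=(1,0)$, $f=|L_2|$ for $\lambda=(0,1)$, and $f=|L_1\cap L_2|$ otherwise. The term vanishes if $f=0$. Otherwise, the ratio in (25) is at most $q^{f-m}$.

Let $(\tilde\sigma,\tau)$ attain $H=H_{\min}^\epsilon(aW_1+bW_2|E)$, and put $\phi(w)=q^{-m}\tilde\sigma_{aw_1+bw_2}$. Then $\|\mathsf A_\lambda\sigma-\phi\|_1\le\epsilon$. Since $\Pi_\lambda=\Pi_\lambda\mathsf A_\lambda$, (23) gives $\|\Pi_\lambda\sigma-\Pi_\lambda\phi\|_1\le2\epsilon$.

By (26), $\sum_w\|\phi(w)\|_\tau^2\le q^{-m}2^{-H}$. So (25) and the hypotheses give
$$\mathbb E\|\mathsf G\Pi_\lambda\phi\|_1^2\le q^f2^{-H}\le\epsilon^2 .$$
Thus $\mathbb E\|\mathsf G\Pi_\lambda\sigma\|_1\le3\epsilon$.

*The term $\Omega_*$:* This term vanishes unless $m\ge2$ and both $L_i$ are nonempty. In that case,
$$\frac{|\Xi\cap\Omega_*|}{|\Omega_*|}\le\frac{(q^{|L_1|}-1)\,q^{|L_2|}}{(q^m-1)(q^m-q)}\le2q^{|L_1|+|L_2|-2m}.$$
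Let $(\tilde\sigma,\tau)$ attain $H_{\min}^\epsilon(W_1W_2|E)$. By (25), (26) and the second hypothesis, $\mathbb E\|\mathsf G\Pi_*\tilde\sigma\|_1^2\le2\epsilon^2$. By (23),
$$\mathbb E\|\mathsf G\Pi_*\sigma\|_1\le(2q+2+\sqrt2)\epsilon .$$

Summing over (24) gives $(5q+5+\sqrt2)\epsilon\le9q\epsilon$. If $L_2=\emptyset$, only $\lambda=(1,0)$ can contribute, which gives $3\epsilon$. $\blacksquare$

## References

[1] A. Winter, "'Extrinsic' and 'intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures," *Commun. Math. Phys.*, vol. 244, 2004.

[2] M. M. Wilde, P. Hayden, F. Buscemi and M.-H. Hsieh, "The information-theoretic costs of simulating quantum measurements," *J. Phys. A*, vol. 45, 2012; arXiv:1206.4121.

[3] T. A. Atif, M. Heidari and S. S. Pradhan, "Faithful simulation of distributed quantum measurements with applications in distributed rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

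[4] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[5] T. A. Atif and S. S. Pradhan, "Distributed quantum faithful simulation and function computation using algebraic structured measurements," arXiv:2101.02360. Statements are quoted from the arXiv version.

[6] I. Bernard and A. Padakandla, "Distributed instrument simulation with quantum side information in the one-shot regime," arXiv:2109.12586.

[7] I. Bernard and A. Padakandla, "Efficient one-shot simulation of network instruments and multi-party purity distillation," arXiv:2611.09641.

[8] A. Padakandla and S. S. Pradhan, "Achievable rate region for three user discrete broadcast channel based on coset codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] F. Shirani and S. S. Pradhan, "An achievable rate-distortion region for multiple descriptions source coding based on coset codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

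[10] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] M. Berta, J. M. Renes and M. M. Wilde, "Identifying the information gain of a quantum measurement," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] P. Colomer and A. Winter, "Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks," arXiv:2304.12114.

[13] H.-C. Cheng, L. Gao and M. Berta, "Quantum broadcast channel simulation via multipartite convex splitting," arXiv:2304.12056.

[14] P. Sen, "Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping," arXiv:2410.17893.

[15] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[16] M. Tomamichel, R. Colbeck and R. Renner, "A fully quantum asymptotic equipartition property," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

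[17] F. Hiai and D. Petz, "The proper formula for relative entropy and its asymptotics in quantum probability," *Commun. Math. Phys.*, vol. 143, 1991.

[18] M. M. Wilde, *Quantum Information Theory*, 2nd ed., Cambridge University Press, 2017.
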